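\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\jt}{\langle t\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\bigskip\textbf{#1}}
\newcommand{\stat}[1]{\par\medskip #1}
\newcommand{\pf}{\par\smallskip\textit{Proof.} }

\begin{document}
\begin{center}
\textbf{A short proof of the higher order accuracy of posterior quantiles\\ from the Cressie-Read empirical likelihoods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Cressie-Read empirical likelihood built on the score of a parametric model yields posterior quantiles whose mean coverage under the parametric posterior is correct up to $O(n^{-1})$. This is the main result of Turbatu (2017). We prove it by comparing the two likelihoods directly, through the tangent line of the model density. The proof treats all indices $\gamma$ at once, works with four moments of the score, and does not need orthogonal parameters. The printed statement of the result requires three corrections, and we justify each by a counterexample.
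\end{abstract}

\head{1. Introduction.}
A posterior distribution can be formed without a parametric likelihood, by using in its place a product of weights attached to the observations. Owen (1990) maximizes this product under an estimating equation, and Baggerly (1998) studies the weights that minimize a divergence of Cressie and Read (1984) with index $\gamma$. Lazar (2003) and Schennach (2005) bring the cases $\gamma=0$ and $\gamma=-1$ into Bayesian inference. Fang and Mukerjee (2006) examine the frequentist coverage of the resulting credible sets, and Zhong and Ghosh (2016) give asymptotic expansions of the posteriors. DiCiccio, Hall and Romano (1989) compare empirical and parametric likelihoods by expanding both. Turbatu (2017, Theorem 4) carries this comparison over to posterior quantiles. That proof, the only one we know, expands the Lagrange multiplier in three cases of $\gamma$ and finds the cubic term of the empirical log-likelihood. It then integrates and inverts the expansion, substitutes it in the parametric expansion of Nicolaou (1993), and matches coefficients.

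This paper gives a proof without those computations. Let $x=(x_1,\dots,x_n)$ be independent observations from $f(\cdot,\theta_0)$, where $\theta_0$ lies in an open set $\Theta\subset\mathbb R^d$, and let $\psi=\nabla\log f$ be the score. Let $\tilde\theta_1^\alpha$ be the $\alpha$-quantile of $\theta_1$ under the Cressie-Read posterior, and $\rho(\cdot,x)$ the distribution function of $\theta_1$ under the parametric posterior. The result is
\begin{equation}\label{main}
E_{\theta_0}\,\rho(\tilde\theta_1^\alpha,x)=\alpha+O(n^{-1}).
\end{equation}
The proof rests on two facts. First, for every $\gamma$, the empirical likelihood ratio is close to $\prod_i\{1+(\hat\theta-\theta)^T\psi(x_i,\theta)\}^{-1}$, where $\hat\theta$ is the maximum likelihood estimator. Second,
\[
f(\cdot,\theta)\{1+(\hat\theta-\theta)^T\psi(\cdot,\theta)\}=f(\cdot,\theta)+(\hat\theta-\theta)^T\nabla f(\cdot,\theta)
\]
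is the tangent approximation to $f(\cdot,\hat\theta)$. The two log-likelihood ratios therefore differ by averages of $\nabla^2f/f$ and $\nabla^3f/f$, and these functions have mean zero at $\theta_0$.

The product above is the dual form of empirical likelihood (Owen, 1990), which Mykland (1995) treats as a likelihood in its own right. The tangent families are first order local mixtures in the sense of Marriott (2002), and the average of $\nabla^2f/f$ is the information matrix statistic of White (1982). We locate a minimizer by the familiar convexity argument found in Hjort and Pollard (1993).

Theorem 4 of Turbatu (2017) is false if taken word for word, and our statement departs from it in three ways.
\begin{enumerate}
\item[(a)] Its display has $P_{\theta_0}(\rho(\tilde\theta_1^\alpha,x)<\alpha\mid x)$ on the left. Given $x$ this is $0$ or $1$, and unconditionally it can tend to $1/2$ for every $\alpha\ne1/2$ (Example 1). The quantity computed in that paper, and called the bias in coverage, is the mean of $\rho(\tilde\theta_1^\alpha,x)-\alpha$, as in (\ref{main}).
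\item[(b)] The abstract of that paper asks for optimal estimating equations, but the theorem asks only that the first equation be a score and that the parameters be orthogonal. For $d>1$ this is not enough (Example 2). We use the whole score and drop orthogonality.
\item[(c)] The posterior mass far from $\theta_0$ is discarded there without a hypothesis. One is needed (Example 3). We state it as C.4 and derive it from identifiability in Remark 2.
\end{enumerate}
We also take the moment conditions uniformly on a neighbourhood of $\theta_0$; see Appendix A. The other theorems of that paper are not considered here.

Section 2 defines the Cressie-Read likelihoods and gives a deterministic lemma about them. Section 3 proves (\ref{main}) and Section 4 contains the examples. The conditions and the proofs of the three lemmas are in the Appendix.

\head{2. The Cressie-Read empirical likelihoods and their dual form.}
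In this section $\psi$ is any estimating function with values in $\mathbb R^d$. We fix $\theta$ and put $\psi_i=\psi(x_i,\theta)$. A bar denotes a sample average. We write $|\cdot|$ for the Euclidean norm of an array, and $\|\cdot\|$ for that of a vector in $\mathbb R^n$. The constraints on the rescaled weights $v_i=nw_i$ define the affine set
\[
\mathcal A=\Big\{v\in\mathbb R^n:\ \sum_i v_i=n,\ \ \sum_i v_i\psi_i=0\Big\}.
\]

\stat{\textit{Definition 1.}} For $\gamma\in\mathbb R$ let $\chi(1)=\chi'(1)=0$ and $\chi''(v)=v^{-\gamma-2}$, with $\chi(0)$ defined as a limit. The Cressie-Read likelihood ratio is $R(\theta)=\prod_i v_i$, where $v$ minimizes $\sum_i\chi(v_i)$ over the nonnegative points of $\mathcal A$. If no such point gives a finite sum, $R(\theta)=0$.

\medskip
On $\mathcal A$ the sum $2\sum\chi(v_i)$ equals the usual divergence $2\{\gamma(\gamma+1)\}^{-1}\sum(v_i^{-\gamma}-1)$, or its limit when $\gamma$ is $0$ or $-1$.

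\stat{LEMMA 1.} (i) If the $\psi_i$ are not all zero, then
\[
R(\theta)\le 2\exp\Big\{-\tfrac12\sqrt n\,|\bar\psi|\big/\big(\overline{|\psi|^2}\big)^{1/2}\Big\}.
\]
(ii) For any $\lambda\in\mathbb R^d$, put $u_i=\lambda^T\psi_i$ and $\delta=(\sum u_i^4)^{1/2}+\mathrm{dist}(1-u,\mathcal A)$. There are $c,C>0$, depending only on $\gamma$, such that $\delta\le c$ implies
\[
\Big|\log R(\theta)+\sum_i\log(1+u_i)\Big|\le C\delta^2 .
\]
\pf See Appendix B.

\medskip
Thus it suffices to guess $\lambda$. The quality of a guess is measured by least squares: if the sample second moment matrix $\Gamma$ of the vectors $(1,\psi_i)$ is invertible, then
\begin{equation}\label{dist}
\mathrm{dist}(1-u,\mathcal A)^2=n\,r^T\Gamma^{-1}r,\qquad r=\big(-\lambda^T\bar\psi,\ \ \bar\psi-\overline{\psi\psi^T}\lambda\big).
\end{equation}

\head{3. Higher order analysis of the coverage of the posterior quantile.}
Now let $\psi$ be the score, $L(\theta)=\prod_i f(x_i,\theta)$, and $\pi$ the prior density. The parametric and Cressie-Read posteriors have densities proportional to $L\pi$ and $R\pi$. On samples where either is undefined, $\rho(\tilde\theta_1^\alpha,x)$ may be given any value in $[0,1]$.

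\stat{\textit{Definition 2.}} The Cressie-Read posterior is $O(n^{-1})$ \textit{accurate} if (\ref{main}) holds for each $\alpha\in(0,1)$.

\medskip
We assume C.1--C.3 of Appendix A. Expectations are under $\theta_0$. The constants $c,C>0$, and those implied by $O(\cdot)$, do not depend on $n$, the sample or $\theta$. A lower triangular affine change of parameter with positive diagonal preserves $\mathcal A$ and the ordering of $\theta_1$. We may therefore take $\theta_0=0$ and the Fisher information equal to the identity $I$. We write $\phi_d$ for the standard normal density on $\mathbb R^d$, $\phi=\phi_1$, and $\Phi$ for the standard normal distribution function.

Put $a_j=\nabla^jf/f$, so that $a_1=\psi$ and $a_2=\nabla\psi+\psi\psi^T$. As shown in Appendix A, there is a function $M\ge1$ of one observation such that, for $\theta$ in a ball about $0$,
\begin{equation}\label{env}
|\nabla^ka_j|\le CM^{j+k}\quad(j\ge1,\ j+k\le4),\qquad EM^4<\infty .
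\end{equation}
Let $\eps=n^{-1/2}$ and $M_i=M(x_i)$. Since only four moments are available, we use the truncated averages $P_ng=n^{-1}\sum_i g(x_i,0)\one\{M_i\le\sqrt n\}$. All errors will be measured by the single random number
\[
\eta=|P_na_2|+|P_n(\nabla\psi+I)|+(\eps+|P_n\psi|)\,m,\qquad m=(P_nM^2\cdot P_nM^4)^{1/2}.
\]
The difference between the log-likelihood ratios will be approximated by the polynomial
\[
D(t)=\tfrac12A_2t^{\otimes2}+\tfrac13A_3t^{\otimes3},\qquad A_2=P_na_2+(P_n\nabla a_2)(P_n\psi),\quad A_3=\eps P_na_3 ,
\]
where $P_n\psi$ is contracted with the index of differentiation. By the Cauchy-Schwarz inequality $P_nM^3\le m$, so $|A_2|+|A_3|\le C\eta$ on every sample.

Fix a sufficiently small closed ball $U$ about $0$, and then a sufficiently small $c_0>0$. Let $G$ be the event that
\[
\max_iM_i\le\sqrt n,\qquad \overline{M^2}\le2EM^2,\qquad \sup_{\theta\in U}|\overline{\nabla\psi}(\theta)+I|\le\tfrac12,\qquad \eta\le c_0 .
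\]

\stat{LEMMA 2.} Under C.1 and C.2, each of $EA_2$, $EA_3$, $E\eta^2$ and $P(G^c)$ is $O(n^{-1})$.
\pf See Appendix C.

\stat{LEMMA 3.} Assume C.1--C.3. On $G$ the likelihood has a unique maximizer $\hat\theta$ in $U$. With $\theta=\hat\theta+\eps t$, define
\[
p(t)=\phi_d(0)\frac{L(\theta)\pi(\theta)}{L(\hat\theta)\pi(\hat\theta)}\one\{\theta\in U\},\qquad
\tilde p(t)=\phi_d(0)\frac{R(\theta)\pi(\theta)}{\pi(\hat\theta)}\one\{\theta\in U\}.
\]
Then, on $G$,
\[
\int|p-\phi_d|\le C\eta,\qquad \int|\tilde p-p-\phi_dD|\le C\eta^2 .
\]
\pf See Appendix D.

\stat{THEOREM 1.} Under C.1--C.4, the Cressie-Read posterior based on the score is $O(n^{-1})$ accurate for every $\gamma\in\mathbb R$. More precisely, fix $\alpha\in(0,1)$, let $z=\Phi^{-1}(\alpha)$ and put $g_s(t)=\one\{t_1<s\}-\alpha$. Then $\Delta=-\int g_z\phi_dD$ satisfies
\[
E\big|\rho(\tilde\theta_1^\alpha,x)-\alpha-\Delta\big|=O(n^{-1}),\qquad E\Delta=O(n^{-1}).
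\]
\pf The second assertion follows from Lemma 2, because $\Delta$ is a fixed linear function of $(A_2,A_3)$.

For the first, write $\rho=\rho(\tilde\theta_1^\alpha,x)$ and let $\tau$ be the sum of the two posterior masses outside $U$, as in C.4. Work on $G$ and put $s=\sqrt n(\tilde\theta_1^\alpha-\hat\theta_1)$. By Lemma 3 the integrals of $p$ and $\tilde p$ are $1+O(\eta)$, so they lie in $[\frac12,2]$ when $c_0$ is small. Conditioning either posterior on $U$ changes its probabilities by at most $\tau$. Hence
\[
\int g_s\tilde p=O(\tau),\qquad \rho-\alpha=\{1+O(\eta)\}\int g_sp+O(\tau).
\]
Inserting the two bounds of Lemma 3 gives
\[
\Phi(s)-\alpha=\int g_s\phi_d=O(\eta+\tau),\qquad \rho-\alpha=-\int g_s\phi_dD+O(\eta^2+\tau).
\]
Replacing $s$ by $z$ in the last integral changes it by at most
\[
C\eta\min(|s-z|,1)\le C\eta\,|\Phi(s)-\alpha|=O(\eta^2+\tau).
\]
Outside $G$ we have $|\rho-\alpha-\Delta|\le1+C\eta$. So on every sample
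\[
|\rho-\alpha-\Delta|\le C(\eta^2+\tau+\one_{G^c}),
\]
and the right side has mean $O(n^{-1})$ by Lemma 2 and C.4. \hfill$\square$

\stat{REMARK 1.} Multiplying $\psi$ by an invertible matrix $B(\theta)$ does not change $\mathcal A$. The theorem therefore covers all the optimal estimating functions $B(\theta)\nabla\log f$.

\stat{REMARK 2.} Given C.1--C.3, condition C.4 follows from ordinary identifiability assumptions. Suppose that the prior is a probability on a compact convex set $K\subset\Theta$, that $\psi$ is continuous in $\theta$ on $K$, and that $E\sup_K|\psi|^4<\infty$. Suppose also that each $\theta\in K\setminus\{\theta_0\}$ gives a distribution different from the true one and has $E\psi(x_1,\theta)\ne0$.

Cover $K$ by finitely many small balls and apply Chebyshev's inequality to the supremum and the infimum over each ball. This shows that the averages of $\psi$, $|\psi|^2$ and $\log\{f(\cdot,\theta)/f(\cdot,\theta_0)\}$ are uniformly within any given distance of their means, with probability $1-O(n^{-1})$. On $K\setminus U$ we then have $L(\theta)\le e^{-cn}L(\theta_0)$ by Jensen's inequality and compactness, and $R(\theta)\le2e^{-c\sqrt n}$ by Lemma 1(i). On $G$ the integrals of $p$ and $\tilde p$ are at least $\frac12$. Hence $\tau\le Cn^{d/2}e^{-c\sqrt n}$ with probability $1-O(n^{-1})$. Since $U$ may be arbitrarily small, C.4 holds.

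\head{4. Examples.} The examples justify the corrections (a), (b) and (c), in this order. Each holds for every $\gamma$.

\stat{EXAMPLE 1.} Take the model $N(\theta,1)$ with $\theta_0=0$ and the uniform prior on $[-1,1]$. Theorem 1 applies by Remark 2. Here $A_2=\overline{x^2}-1+O_p(n^{-1})$ and $A_3=O_p(n^{-1})$, so
\[
\rho(\tilde\theta_1^\alpha,x)-\alpha=\tfrac12z\phi(z)\big(\overline{x^2}-1\big)+O_p(n^{-1}).
\]
For $\alpha\ne1/2$, the central limit theorem gives $P\{\rho(\tilde\theta_1^\alpha,x)<\alpha\}\to1/2$. It also shows that $\rho(\tilde\theta_1^\alpha,x)-\alpha$ is not $O_p(n^{-1})$, so the expectation in (\ref{main}) cannot be removed.

\stat{EXAMPLE 2.} Let one observation $(y_1,y_2,y_3)$ consist of independent normal variables with unit variances and means $(\theta_1,\theta_2,0)$, and let $\theta_0=0$. Put $\mu=(1+\theta_1)\theta_2$ and
\[
\psi^1=y_1-\theta_1,\qquad \psi^2=(1+\theta_1)y_2+(1-\theta_1)y_3-\mu .
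\]
Both equations are unbiased at every $\theta$, and $\psi^1$ is the score for $\theta_1$. The Fisher information, $E_\theta\nabla\psi$ and $E_\theta\psi\psi^T$ are all diagonal, so the parameters are orthogonal in the sense of Turbatu (2017). Let the prior make $(\theta_1,\mu)$ uniform on $(-\frac12,\frac12)^2$, so that $\pi(\theta)\propto1+\theta_1$ on its support. Let $q$ be the Cressie-Read posterior median of $\theta_1$, taken to be the midpoint if there are several and $0$ if the posterior is undefined. Put $S=\sqrt n(q-\bar y_1)$.

The map $(y_1,y_2,y_3)\mapsto(-y_1,y_3,y_2)$ preserves the law of the data and turns $R(\theta_1,\mu)$ into $R(-\theta_1,\mu)$. Hence $S$ is symmetric and $E\Phi(S)=\frac12$.

Moreover $S=O_p(1)$. Indeed, $\bar\psi$ is affine in $(\theta_1,\mu)$, its linear part tends to $-I$, and its root tends to $0$ and has first coordinate $\bar y_1$. Let $\eps t$ be the displacement from that root. With probability tending to one, Lemma 1(i) gives $R\le2e^{-c|t|}$ on the square, while Lemma 1(ii) and (\ref{dist}) with $\lambda=0$ give $R\ge\frac12$ for $|t|\le c$.

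When $|\bar y_1|,|\bar y_2|\le\frac18$, an event of probability $1-O(e^{-cn})$, direct integration of the parametric posterior gives
\[
\rho(q,x)=\int_{-\infty}^S\frac{1+\bar y_1+\eps s}{1+\bar y_1}\,\phi(s)\,ds+O(e^{-cn})
=\Phi(S)-\frac{\eps\,\phi(S)}{1+\bar y_1}+O(e^{-cn}).
\]
Therefore $E\rho(q,x)\le\frac12-cn^{-1/2}$ for large $n$, and (\ref{main}) fails.

\stat{EXAMPLE 3.} Take $f(y,\theta)\propto e^{\cos(y-\theta)}$ for $y\in[0,2\pi)$, with $\theta_0=0$ and the uniform prior on $\Theta=(-\pi/2,3\pi/2)$. Conditions C.1--C.3 hold and the parametric posterior is consistent. The score $\sin(y-\theta)$ changes sign when $\theta$ increases by $\pi$, so $R$ has period $\pi$. The Cressie-Read posterior thus puts half of its mass above $\pi/2$, and $\rho(\tilde\theta_1^{3/4},x)\to1$ in probability. Liang and Chen (2023) study such additional maxima of the empirical likelihood.

\head{5. Appendix.} We list the assumptions and then prove the three lemmas.

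\head{A. Regularity conditions}
\begin{enumerate}
\item[C.1.] For $\theta$ in a ball about $\theta_0$, the densities are positive on a common support and four times continuously differentiable in $\theta$. With suprema over this ball, $E\sup|\psi|^4<\infty$ and $E\sup|\nabla^3\psi|<\infty$.
\item[C.2.] At $\theta_0$ the matrix $E\psi\psi^T$ is positive definite, and the Bartlett identities $E(\nabla^jf/f)=0$ hold for $j=1,2,3$.
\item[C.3.] The prior density is positive and Lipschitz near $\theta_0$.
\item[C.4.] For each neighbourhood of $\theta_0$, the sum $\tau$ of the masses that the two posteriors put outside it satisfies $E\tau=O(n^{-1})$. An undefined posterior contributes $1$ to $\tau$.
\end{enumerate}
Condition C.1 is the locally uniform form of conditions C.7 and C.8 of Turbatu (2017). The identities in C.2 are those used in the proof given there, and C.3 is weaker than the twice differentiable log-prior assumed there.

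To obtain (\ref{env}), let the ball in C.1 have radius $2b$ and put $M=1+\sup|\psi|+\sup|\nabla^3\psi|^{1/4}$. For $|\theta-\theta_0|\le b$, the quadratic Taylor polynomial of $\psi$ at $\theta$ is $O(M)$ on the ball of radius $b/M$ about $\theta$, because both $\psi$ and the remainder are. All norms on quadratic polynomials are equivalent, so rescaling gives $|\nabla^k\psi|\le CM^{k+1}$ for $k\le2$. The case $k=3$ holds by definition. The recursion $a_{j+1}=\nabla a_j+a_j\otimes\psi$ now gives (\ref{env}).

\head{B. Proof of LEMMA 1.}
Let $v$ be the minimizer in Definition 1, and put $y_i=v_i(1+u_i)$. The constraints give
\begin{equation}\label{sum}
\sum_i y_i=n\qquad\text{for every }\lambda .
\end{equation}

(i) We may assume $R(\theta)>0$. Take $\lambda$ in the direction of $\bar\psi$, with length $\frac12(\sum|\psi_i|^2)^{-1/2}$. Then $\sum u_i^2\le\frac14$, and in particular $|u_i|\le\frac12$. By (\ref{sum}) and the inequality of the means, $\prod y_i\le1$. Hence
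\[
\log R(\theta)\le-\sum\log(1+u_i)\le-\sum u_i+\sum u_i^2\le-n|\lambda||\bar\psi|+\tfrac14 .
\]

(ii) If $\delta=0$, then $u=0$ and $v=1$. Otherwise let $a$ be the point of $\mathcal A$ nearest to $1-u$, and consider $a+e\in\mathcal A$ with $\|e\|=K\delta$, where the constant $K$ is chosen below. Since $\max|u_i|\le\delta^{1/2}$, all coordinates of $1-u$, $a$ and $a+e$ lie in $[\frac12,\frac32]$ once $\delta$ is small in terms of $K$. On that interval $\chi''\ge2\kappa$ for some $\kappa=\kappa(\gamma)>0$, and
\[
\chi'(a_i)=-u_i+O\big(u_i^2+|a_i-1+u_i|\big).
\]
The vector of remainders has norm at most $C\delta$, and $\sum u_ie_i=0$ by the constraints. Therefore
\[
\sum\chi(a_i+e_i)-\sum\chi(a_i)\ge-C\delta\|e\|+\kappa\|e\|^2>0
\]
for $K=2C/\kappa$. By convexity the minimizer satisfies $\|v-a\|<K\delta$. Since $y_i-1=(v_i-1+u_i)(1+u_i)-u_i^2$, it follows that $\|y-1\|=O(\delta)$. Using (\ref{sum}) again,
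\[
\log R(\theta)+\sum\log(1+u_i)=\sum(\log y_i-y_i+1)=O(\delta^2).\tag*{$\square$}
\]

\head{C. Proof of LEMMA 2.}
If $g$ has mean zero at $\theta_0$ and $|g|\le CM^j$ with $j\le3$, then
\[
|EP_ng|\le C\,E\big(M^j\one\{M>\sqrt n\}\big)\le Cn^{(j-4)/2}.
\]
Thus $EP_na_2$ and $EA_3$ are $O(n^{-1})$, and $EP_n\psi=O(n^{-3/2})$. In the mean of the double sum $(P_n\nabla a_2)(P_n\psi)$, the diagonal terms contribute $O(n^{-1}EM^4)$ and the others $O(n^{-3/2})$. So $EA_2=O(n^{-1})$.

The usual second and fourth moment formulas for averages now give
\[
E|P_na_2|^2+E|P_n(\nabla\psi+I)|^2=O(n^{-1}),\quad E|P_n\psi|^4=O(n^{-2}),\quad E(P_nM^2)^2=O(1).
\]
Let $P_n'$ be $P_n$ with its first summand deleted; the last two bounds also hold for $P_n'$. The deletion changes $P_n\psi$ by at most $\eps$ and $P_nM^2$ by at most $1$. By symmetry we may replace the factor $P_nM^4$ of $m^2$ by $M_1^4\one\{M_1\le\sqrt n\}$ in the next expectation. Independence and the Cauchy-Schwarz inequality then give
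\[
E\big\{(\eps+|P_n\psi|)^2m^2\big\}\le EM^4\cdot E\big\{(2\eps+|P_n'\psi|)^2(1+P_n'M^2)\big\}=O(n^{-1}).
\]
Hence $E\eta^2=O(n^{-1})$.

The first condition defining $G$ fails with probability at most $nP(M>\sqrt n)\le EM^4/n$. The second and fourth fail with probability $O(n^{-1})$ by Chebyshev's inequality. For the third, put $\omega=\sup_{\theta\in U}|\nabla\psi(\cdot,\theta)-\nabla\psi(\cdot,0)|\le CM^2$, and take $U$ so small that $E\omega\le\frac18$. Then $\bar\omega\le\frac14$ with probability $1-O(n^{-1})$. Together with the first condition and $\eta\le c_0\le\frac14$, this implies the third. \hfill$\square$

\head{D. Proof of LEMMA 3.}
The argument is deterministic. On $G$ no observation is truncated, so $P_ng=\bar g(0)$, $m\ge1$, $\overline{M^3}\le m$ and $\overline{M^4}\le m^2$. Write $h=\theta-\hat\theta=\eps t$ and $\jt=1+|t|$.

\smallskip
\textit{The centre.} The Hessian of $n^{-1}\log L$ is at most $-\frac12I$ on $U$, and its gradient at $0$ has norm at most $c_0$. For small $c_0$ there is therefore a unique maximizer $\hat\theta$, interior to $U$. Moreover, on $U$,
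\begin{equation}\label{tail}
|\bar\psi(\theta)|\ge\tfrac12|h|,\qquad L(\theta)/L(\hat\theta)\le e^{-|t|^2/4},\qquad R(\theta)\le2e^{-c|t|}.
\end{equation}
The last bound follows from the first, Lemma 1(i) and $\overline{M^2}\le 2EM^2$. The first bound at $\theta=0$ gives $m|\hat\theta|\le2\eta$. Expanding $\bar\psi(\hat\theta)=0$ about $0$ then gives $\hat\theta=P_n\psi+O(\eta|\hat\theta|)$. By Taylor's formula and (\ref{env}),
\begin{equation}\label{coef}
\begin{aligned}
\bar a_2(\hat\theta)&=A_2+O\big(m\eta|\hat\theta|+m^2|\hat\theta|^2\big)=A_2+O(\eta^2),\\
\eps\bar a_3(\hat\theta)&=A_3+O\big(\eps m^2|\hat\theta|\big)=A_3+O(\eta^2).
\end{aligned}
\end{equation}

\smallskip
\textit{The tails.} Let $T=\{t:\eta\jt^3\le c_1\}$, where $c_1$ is a small constant. By (\ref{tail}), each of $p$, $\tilde p$, $\phi_d$ and $\phi_d|D|$ is at most $Ce^{-c|t|}$. Outside $T$ we have $1\le c_1^{-2}\eta^2\jt^6$, so their integrals over $T^c$ are $O(\eta^2)$.

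From now on let $t\in T$. Then $\theta\in U$, because $m(|\hat\theta|+|h|)\le2\eta\jt$. Also
\begin{equation}\label{four}
\sum_i(M_i|h|)^4\le\eps^2m^2|t|^4\le\eta^2|t|^4\le c_1^2,
\end{equation}
so every $M_i|h|$ is small.

\smallskip
\textit{The multiplier.} By (\ref{env}) and the definition of $\eta$, on the segment from $\hat\theta$ to $\theta$ we have
\[
\overline{\nabla\psi}=-I+O(\eta\jt),\qquad \overline{\psi\psi^T}=\bar a_2-\overline{\nabla\psi}=I+O(\eta\jt).
\]
Integrating the first relation once gives $\bar\psi(\theta)=-h+O(\eps\eta\jt^2)$. Integrating it twice and using C.3 gives
\begin{equation}\label{p}
p(t)=\phi_d(t)\{1+O(\eta\jt^3)\},
\end{equation}
which proves the first bound of the lemma. Now take $\lambda=-h$ in Lemma 1(ii). In (\ref{dist}) we have $\Gamma\ge\frac12I$ and $r=O(\eps\eta\jt^2)$, since $\eps\le\eta$. With (\ref{four}) this gives $\delta=O(\eta\jt^2)$, which is small on $T$. Therefore
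\begin{equation}\label{dual}
\log R(\theta)=-\sum_i\log\{1-h^T\psi(x_i,\theta)\}+O(\eta^2\jt^4).
\end{equation}

\smallskip
\textit{The tangent line.} For one observation put $F(s)=f(x_i,\hat\theta+sh)/f(x_i,\hat\theta)$, $0\le s\le1$. Then $F\le e^{M_i|h|}\le C$ and $F^{(j)}(s)=F(s)\,a_j(x_i,\hat\theta+sh)h^{\otimes j}$. By Taylor's formula,
\[
\frac{f(x_i,\theta)}{f(x_i,\hat\theta)}\{1-h^T\psi(x_i,\theta)\}=F(1)-F'(1)=1-\tfrac12F''(0)-\tfrac13F'''(0)+O(M_i^4|h|^4).
\]
The logarithm of the right side is $-\frac12F''(0)-\frac13F'''(0)+O(M_i^4|h|^4)$. We sum over $i$ and use (\ref{four}), (\ref{dual}) and (\ref{coef}):
\[
\log R(\theta)-\log\frac{L(\theta)}{L(\hat\theta)}
=\tfrac12\bar a_2(\hat\theta)t^{\otimes2}+\tfrac13\eps\bar a_3(\hat\theta)t^{\otimes3}+O(\eta^2\jt^4)
=D(t)+O(\eta^2\jt^4).
\]
The left side is $\log(\tilde p/p)$, and $D=O(\eta\jt^3)$ is bounded on $T$. Exponentiating and using (\ref{p}) gives $\tilde p=p+\phi_dD+O(\eta^2\jt^6\phi_d)$ on $T$. Integration proves the second bound. \hfill$\square$

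\head{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Baggerly, K. A. (1998). Empirical likelihood as a goodness-of-fit measure. \textit{Biometrika}, 85:535--547.
\item Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. \textit{J. Roy. Statist. Soc. B}, 46:440--464.
\item DiCiccio, T. J., Hall, P. and Romano, J. P. (1989). Comparison of parametric and empirical likelihood functions. \textit{Biometrika}, 76:465--476.
\item Fang, K.-T. and Mukerjee, R. (2006). Empirical-type likelihoods allowing posterior credible sets with frequentist validity: higher-order asymptotics. \textit{Biometrika}, 93:723--733.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo.
\item Lazar, N. A. (2003). Bayesian empirical likelihood. \textit{Biometrika}, 90:319--326.
\item Liang, H. and Chen, J. (2023). Global consistency of empirical likelihood. arXiv:2303.16410.
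\item Marriott, P. (2002). On the local geometry of mixture models. \textit{Biometrika}, 89:77--93.
\item Mykland, P. A. (1995). Dual likelihood. \textit{Ann. Statist.}, 23:396--421.
\item Nicolaou, A. (1993). Bayesian intervals with good frequentist behaviour in the presence of nuisance parameters. \textit{J. Roy. Statist. Soc. B}, 55:377--390.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \textit{Ann. Statist.}, 18:90--120.
\item Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \textit{Biometrika}, 92:31--46.
\item Turbatu, L. (2017). Accuracy and validity of posterior distributions using the Cressie-Read empirical likelihoods. arXiv:1708.00711.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \textit{Econometrica}, 50:1--25.
\item Zhong, X. and Ghosh, M. (2016). Higher-order properties of Bayesian empirical likelihood. \textit{Electron. J. Statist.}, 10:3011--3044.
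\end{list}
\end{document}
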